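# Data-driven inference of linear surrogate models: a sharp factor of three for finite-memory systems on long horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how close a causal linear model inferred from experiments can come to the best linear approximation of an unknown nonlinear system. Errors are measured by the $\ell_2$-gain over amplitude-bounded inputs, so the smallest error is the nonlinearity measure. For systems with memory $m$, on horizons long compared with $m$, we show that $O(m/\eta^2)$ sinusoidal experiments give a model within a factor $3+\eta$ of this measure. Our main result is that no finite number of adaptive, randomized experiments guarantees the factor $3-\eta$, once the memory and the admitted Lipschitz constant exceed thresholds depending only on $\eta$. If small inputs are excluded from the measure, then this factor still requires a total experiment time exponential in $m$.

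## I. Introduction

Robust control can be applied to a nonlinear plant once a linear model and a bound on the gain of the model error are available. The smallest possible gain is the additive error nonlinearity measure (AE-NLM) of [1]. For unknown Lipschitz systems, [2] bounds gains from input-output samples, and [3] fits a linear surrogate model to such samples. For polynomial systems, surrogates with guaranteed errors are computed in [5].

Martin and Allgöwer [4] propose an iterative scheme that fits a linear model to initial data and then tightens a bound on its error by further experiments. The model stays fixed, so the bound converges to the error of that model, which may exceed the AE-NLM. They suggest re-optimizing the model during the iteration as future work. This raises the question of how much any such refinement can gain.

The known lower bounds do not answer it. Sharf [6] shows that overestimating the gain of a Lipschitz operator accurately requires covering the input set, and [7], [8] give instance-dependent bounds for certified Lipschitz optimization. These results concern the certification of a number. A good model can be much cheaper than a certificate. For example, an unknown matrix can be approximated from a linear family within a factor $1+\eta$ in the Frobenius norm by polynomially many queries [9].

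In this paper, we show that the threshold in the $\ell_2$-gain is three. With sinusoidal data, the initial fit of [4] attains the factor $3+\eta$ among finite impulse response (FIR) models that are short compared with the horizon. For plants with short memory, and with small inputs included in the measure, it does so among all causal linear models. Conversely, for sufficiently large memory and Lipschitz constant, no scheme attains $3-\eta$ with subexponential experiment time. This holds even if the scheme may return a time-varying model and need not certify anything.

Related constants are known in other settings. Tight suboptimality factors for particular estimators in restricted-complexity identification are derived in [10], and three is the optimal factor for proper density estimation [11]. Our upper bound adapts standard arguments from $H_\infty$ identification [12]. The main work is the lower bound. It rests on a finite family of FIR systems that one causal nonlinear system approximates almost twice as well as any causal linear system.

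Section II states the problem, and Section III constructs this family. Section IV proves the lower and upper bounds, and Section V illustrates them.

## II. Problem setup and definition of the approximation factor

We consider a discrete-time SISO system $N:\mathcal U\to\mathbb R^n$ with $N(0)=0$ and $\mathcal U=[-1,1]^n$. This is the input set of [4] for the full standard basis. Signals are extended by zero outside $\{1,\dots,n\}$. We write $u_{s:t}=(u_s,\dots,u_t)$ and $x_+=\max\{x,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, and Lipschitz constants refer to this norm.

Let $\mathcal L$ be the set of causal linear models, i.e., of lower triangular matrices. Let $\mathcal G_T\subset\mathcal L$ consist of the FIR models $(Gu)_t=\sum_{l=0}^{T-1}g_lu_{t-l}$. Thus $\mathcal G_n$ contains all causal linear time-invariant (LTI) models.

**Definition 1 (AE-NLM).** For $\epsilon\in[0,1/2]$, a model $G$, and a set of models $\mathcal G$, let
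$$
\Phi_\epsilon(N,G)=\sup_{u\in\mathcal U\setminus\{0\},\ \|u\|\ge\epsilon}\frac{\|N(u)-Gu\|}{\|u\|},\qquad 
\Phi_\epsilon(N,\mathcal G)=\inf_{G\in\mathcal G}\Phi_\epsilon(N,G).
$$

The AE-NLM corresponds to $\epsilon=0$. The scheme of [4] works with $\epsilon>0$.

**Definition 2 (Memory).** A system has memory $m$ if $N(u)_t=F(u_{t-m+1:t})$ for all $u$ and $t$, where $F$ is a fixed function with $F(0)=0$. Such a system is causal and time-invariant.

**Definition 3 (Scheme).** A scheme with $k$ experiments applies at most $k$ inputs from $\mathcal U$, observes the outputs without noise, and returns a model $\hat G\in\mathcal L$. Each decision is a measurable function of the earlier observations and of a random seed. The scheme attains the factor $c$ with respect to $\mathcal G$ on a class of systems if $\mathbb E\,\Phi_\epsilon(N,\hat G)\le c\,\Phi_\epsilon(N,\mathcal G)$ throughout that class.

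Definition 3 covers the scheme of [4], stopped after $k$ experiments, with any rule for updating its linear model.

## III. A causal nonlinear model for a family of linear systems

In this section, we construct the system that will answer the experiments in the lower bound. We first need a way to turn a finite-horizon map into a time-invariant system. The following is a nonlinear version of the Fejér and de la Vallée Poussin means.

**Lemma 4 (Averaging).** Let $1\le p\le T$ and $W_su=u_{s+1:s+T}$. For a causal map $P$ from $\mathbb R^T$ or $[-1,1]^T$ to $\mathbb R^T$ with $P(0)=0$, define
$$
(\mathcal A_pP)(u)_t=\frac1p\sum_{i=T-p+1}^{T}P(W_{t-i}u)_i .
$$
Then $\mathcal A_pP$ has memory $T$, and the following hold.

1. If $P$ is $L$-Lipschitz, then $\mathcal A_pP$ is $\sqrt{T/p}\,L$-Lipschitz.
2. If $P'$ is a lower triangular matrix with $\|P(x)-P'x\|\le c\|x\|$ for all $x$, then $\mathcal A_pP'\in\mathcal G_T$ and $\|(\mathcal A_pP)(u)-(\mathcal A_pP')u\|\le\sqrt{T/p}\,c\|u\|$.

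*Proof.* By causality, $P(W_{t-i}u)_i$ is a fixed function of $u_{t-i+1:t}$. This gives the memory, and it gives $\mathcal A_pP'\in\mathcal G_T$ for linear $P'$. For any two maps $P,P'$ as above, convexity of the square yields
$$
\|(\mathcal A_pP)(u)-(\mathcal A_pP')(u')\|^2\le\frac1p\sum_{s\in\mathbb Z}\|P(W_su)-P'(W_su')\|^2 .
$$
Both claims follow from $\sum_s\|W_su\|^2=T\|u\|^2$. ∎

For an integer $h\ge10$, set
$$
r=1-\frac1h,\quad J=h^2,\quad T=h^4,\quad \beta^2=r^{-2}-1,\quad \gamma^2=1+\beta^2\big(1+2\ln(J+1)\big). \tag{1}
$$
Note that $\gamma=1+O(h^{-1}\ln h)$.

**Theorem 5 (Nonlinear versus linear nominal models).** With the parameters (1) and $n\ge T$, there are $G_0=0,G_1,\dots,G_J\in\mathcal G_T$ and a positively homogeneous system $N_0:\mathbb R^n\to\mathbb R^n$ with memory $T$ such that
$$
\|N_0(u)-G_ju\|\le\gamma\|u\|\qquad\text{for all }u\in\mathbb R^n,\ j=0,\dots,J. \tag{2}
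$$
The system $N_0$ has a Lipschitz constant $L_h$ depending only on $h$. In contrast,
$$
\max_j\|A-G_j\|\ge2-18/h\qquad\text{for every }A\in\mathcal L. \tag{3}
$$

The limiting ratio two is the largest possible, because (2) implies $\|G_0-G_j\|\le2\gamma$.

*Proof.* *Step 1: linear predictors.* Let $z$ denote the unit delay. The weights $c_\nu=(1-r)r^{\nu-1}$, $\nu\ge1$, satisfy $\sum c_\nu=1$ and $\sum\nu c_\nu=h$. Define $H_0=0$ and
$$
H_j(z)=\frac{1+r}{r}\sum_{\nu\ge1}c_\nu z^{\nu j-1},\qquad j=1,\dots,J.
$$
The squared coefficients of $H_j$ sum to $\beta^2$, and
$$
1-zH_j(z)=\frac1r\cdot\frac{r-z^j}{1-rz^j}
$$
has modulus $1/r$ on the unit circle.

For $u\in\mathbb R^T$ and $t=1,\dots,T$, put $x_t=u_{t+1}$, $f^j_t=(H_ju)_t$, and $\tau_t=\beta^2\|u_{1:t}\|^2$. Parseval's identity and the Cauchy–Schwarz inequality give
$$
\|x-f^j\|^2\le(1+\beta^2)\|u\|^2,\qquad |f^j_t|\le\sqrt{\tau_t}. \tag{4}
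$$
Both bounds also hold for $j=0$. Hence the noncausal signal $x$ is close to all $f^j$, and it remains to find a causal substitute.

*Step 2: a causal substitute.* We apply exponential weights with a varying learning rate [13, Ch. 2]. As in defensive forecasting [14], the aim is to control the correlation of the prediction error with given signals.

Start with $R^j_0=0$. If $\tau_t=0$, set $y_t=0$. Otherwise set
$$
y_t=\sum_{j=0}^Jp^j_tf^j_t,\qquad p^j_t=\frac{\exp(R^j_{t-1}/\tau_t)}{\sum_{i=0}^J\exp(R^i_{t-1}/\tau_t)} .
$$
In both cases update
$$
R^j_t=R^j_{t-1}+d^j_t,\qquad d^j_t=(x_t-y_t)(f^j_t-y_t).
$$
Since $R_{t-1}$ depends only on $u_{1:t}$, the map $P:u\mapsto y$ is causal.

By induction on $t$, the function $u_{1:t}\mapsto y_t$ is positively homogeneous and Lipschitz. Indeed, $R_{t-1}$ and $\tau_t$ are then locally Lipschitz and homogeneous of degree two, and $\tau_t>0$ on $\mathbb R^t\setminus\{0\}$. So $y_t$ is homogeneous of degree one and Lipschitz on the unit sphere, hence Lipschitz on $\mathbb R^t$.

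Let $u\ne0$ and consider
$$
\Psi(R,\tau)=\tau\ln\Big(\frac1{J+1}\sum_{j=0}^Je^{R^j/\tau}\Big),\qquad\tau>0 .
$$
This function is nonincreasing in $\tau$ by the power mean inequality. Under the weights $p_t$, the numbers $d^j_t$ have mean zero. By (4), they lie in an interval of length $2\sqrt{\tau_t}\,|x_t-y_t|$. For $\tau_t>0$, Hoeffding's lemma therefore gives
$$
\Psi(R_t,\tau_t)-\Psi(R_{t-1},\tau_t)=\tau_t\ln\sum_jp^j_te^{d^j_t/\tau_t}\le\tfrac12(x_t-y_t)^2 .
$$
The sequence $\tau_t$ is nondecreasing, and $R_t=0$ as long as $\tau_t=0$. Summation yields
$$
R^j_T-\tau_T\ln(J+1)\le\Psi(R_T,\tau_T)\le\tfrac12\|x-y\|^2 .
$$
Since $R^j_T=\langle x-y,f^j-y\rangle$, we conclude with (4) that
$$
\|y-f^j\|^2=\|x-f^j\|^2-\|x-y\|^2+2R^j_T\le\gamma^2\|u\|^2 .
$$

*Step 3: time invariance.* Regard $H_j$ as a $T\times T$ matrix, and set $N_0=\mathcal A_TP$ and $G_j=\mathcal A_TH_j$. Lemma 4 gives (2), the memory, and the Lipschitz bound. The $l$-th coefficient of $G_j$ is $(1-l/T)_+$ times that of $H_j$.

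*Step 4: linear models.* Let $\omega$ and $\varphi$ be independent and uniform on $[0,2\pi]$, and define
$$
v_t=\cos(\omega t+\varphi),\qquad\bar v_t=\cos(\omega(t+1)+\varphi),\qquad t=1,\dots,T. \tag{5}
$$
Then $\mathbb E[\bar v_tv_s\mid\omega]=\frac12\cos(\omega(t+1-s))$, which has mean zero for $s\le t$. Thus
$$
\mathbb E\langle\bar v,Av\rangle=0\qquad\text{for every lower triangular }A\in\mathbb R^{T\times T}. \tag{6}
$$

By Dirichlet's approximation theorem, there is a smallest $j=j(\omega)\in\{1,\dots,J\}$ such that $j\omega$ is within $2\pi/J$ of $2\pi\mathbb Z$. For this index,
$$
\mathbb E[\langle\bar v,G_jv\rangle\mid\omega]=\frac T2\cdot\frac{1+r}r\sum_{\nu\ge1}c_\nu\Big(1-\frac{\nu j-1}T\Big)_+^2\cos(\nu j\omega).
$$
The squared factor is at least $1-2\nu/h^2$, and the cosine is at least $1-2\pi\nu/h^2$. Since $ab\ge a+b-1$ for $a,b\le1$, their product is at least $1-9\nu/h^2$. With $(1+r)/r\ge2$, we obtain
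$$
\mathbb E\langle\bar v,G_{j(\omega)}v\rangle\ge T(1-9/h). \tag{7}
$$
Moreover, $\mathbb E\|v\|^2=\mathbb E\|\bar v\|^2=T/2$, so $\mathbb E[\|v\|\|\bar v\|]\le T/2$. Subtracting (6) from (7) proves (3) for the leading $T\times T$ blocks, and hence for the full matrices. ∎

## IV. Data-driven inference of the linear surrogate model

This section contains the two bounds. We first show that no scheme improves on the factor three, and then give a scheme that attains it.

### A. A lower bound for all iterative schemes

**Theorem 6 (Lower bound).** For every $\eta\in(0,1]$ there are $T_0\in\mathbb N$ and $L_0>0$ with the following property. Let $n\ge m\ge3T_0$ and $L\ge L_0$, and consider a scheme with $k$ experiments. Suppose that

- (a) $\epsilon\in[0,1/2]$ and $kn\le(L/L_0)^{m-T_0-1}$, or
- (b) $\epsilon=0$ and $k$ is any finite number.

Then there is an $L$-Lipschitz system $N$ with memory $m$ such that
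$$
\Phi_0(N,\mathcal G_{T_0})\le1\qquad\text{and}\qquad\mathbb E\,\Phi_\epsilon(N,\hat G)>3-\eta .
$$
In particular, the scheme does not attain the factor $3-\eta$ with respect to any $\mathcal G\supseteq\mathcal G_{T_0}$.

As in [6], we modify a reference system where the scheme is unlikely to sample. A causal linear reference within distance one of the candidate models could force only the error two, since the scheme could return the reference itself. We therefore use $N_0$. After a secret input sequence, the output is reflected about that of one of the $G_j$.

*Proof.* Fix $h\ge10$, to be chosen at the end, and let $T_0=T$ from (1). Divide $N_0$ and all $G_j$ by $\gamma$, keeping their names. Then (2) holds with constant one. In particular, $\|N_0(u)\|\le\|u\|$ and $\|G_j\|\le2$. The right-hand side of (7) is divided by $\gamma$. Set
$$
M=m-T\ge2T,\quad L_1=3L_h+4+32T,\quad L_0=hL_1,\quad\rho=\frac{L_1}{4L}\le\frac14 .
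$$

*Step 1: the systems.* Choose a key $w=(1,w')\in\mathbb R^M$ with $\|w'\|\le1/4$, a sinusoid $v$ as in (5), and $j=j(\omega)$. Let
$$
u^\star=(w,v,0,\dots,0)\in\mathcal U,\qquad D(u)=G_ju-N_0(u).
$$
For $u\in\mathbb R^n$, define
$$
a_t(u)=\max_{M<l\le m}\Big(1-\frac{\|u_{t-l+1:t}-u^\star_{1:l}\|}{\rho}\Big)_+,\qquad N(u)_t=N_0(u)_t+2a_t(u)D(u)_t . \tag{8}
$$
This system has memory $m$. Since $a_t\in[0,1]$ and
$$
N(u)_t-(G_ju)_t=(2a_t(u)-1)D(u)_t,
$$
we have $\|N(u)-G_ju\|\le\|u\|$ on $\mathbb R^n$. Hence $\Phi_0(N,\mathcal G_T)\le1$.

*Step 2: the Lipschitz constant.* Call $s$ a *hit* of $u$ if $\|u_{s:s+M-1}-w\|<\rho$. At a hit, $u_s\in(3/4,5/4)$ and $|u_{s+i}|<1/2$ for $0<i<M$. Therefore hits lie in $\{1,\dots,n\}$ and are at least $M$ apart.

If $a_t(u)>0$, then $s+M\le t\le s+m-1$ for some hit $s$. The hits relevant to $m$ consecutive times lie among $m+T-1<2M$ consecutive positions, so there are at most two of them. Thus $a_t(u)>0$ for at most $2T$ out of any $m$ consecutive times.

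Suppose that $a_t(u)>0$. Since $D$ has memory $T$ and gain at most one,
$$
|D(u)_t|\le\|u_{t-T+1:t}\|\le\|u^\star\|+\rho\le2\sqrt T .
$$
For any $u'$, it follows that
$$
|a_t(u)D(u)_t-a_t(u')D(u')_t|\le|D(u)_t-D(u')_t|+\frac{2\sqrt T}{\rho}\|(u-u')_{t-m+1:t}\| .
$$
By symmetry, the same bound holds if $a_t(u')>0$. At all other times the left-hand side is zero. Each coordinate of $u-u'$ thus enters at most $4T$ of the relevant windows. As $D$ is $(L_h+2)$-Lipschitz, the Lipschitz constant of $N$ is at most
$$
L_h+2(L_h+2)+\frac{8T}\rho\le\frac{L_1}{4\rho}=L .
$$

*Step 3: the scheme misses the key.* Assume (a). Draw $w'$ uniformly from the ball of radius $1/4$ in $\mathbb R^{M-1}$, and draw $(\omega,\varphi)$ as in (5). These draws are independent of each other and of the seed.

Run the scheme on $N_0$ and call the resulting model $A$. Let $\Omega$ be the event that none of the inputs in this run has a hit. These inputs do not depend on $w$, so a volume comparison and a union bound give
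$$
\mathbb P(\Omega^c)\le kn(4\rho)^{M-1}\le h^{-(M-1)}\le1/h .
$$
On $\Omega$, the runs on $N$ and $N_0$ coincide by induction over the experiments, and so $\hat G=A$. Furthermore, $A$ and $\Omega$ are determined by the seed and $w$.

*Step 4: the error.* Let $\xi\in\mathbb R^n$ carry $\bar v$ in positions $M+1,\dots,m$ and zeros elsewhere. In these positions $a_t(u^\star)=1$, so
$$
\langle\xi,N(u^\star)\rangle=2\langle\xi,G_ju^\star\rangle-\langle\xi,N_0(u^\star)\rangle .
$$
Put $Z=\|u^\star\|\|\xi\|$. Since $\|u^\star\|\ge1>\epsilon$ and $N_0$ has gain at most one,
$$
(\Phi_\epsilon(N,A)+1)Z\ge\langle\xi,(2G_j-A)u^\star\rangle . \tag{9}
$$

Fix the seed and $w$, and average (9) over $(\omega,\varphi)$. The terms on the right that involve $w$ vanish, because $\mathbb E[\bar v\mid\omega]=0$ and $j$ depends only on $\omega$. By (6) and (7), the remaining terms have mean at least $2T(1-9/h)/\gamma$.

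Let $S$ be the supremum, over the systems (8), of the error $\Phi_\epsilon(N,\hat G)$ averaged over the seed. The variable $Z$ does not depend on the seed, and
$$
\mathbb EZ\le\tfrac12\mathbb E\big[\|u^\star\|^2+\|\xi\|^2\big]\le T/2+1 .
$$
Restricting a nonnegative integrand to $\Omega$ now gives
$$
(S+1)(T/2+1)\ge\mathbb E\big[(\Phi_\epsilon(N,\hat G)+1)Z\big]\ge\Big(1-\frac1h\Big)\frac{2T(1-9/h)}\gamma .
$$
Consequently,
$$
S\ge\frac{4(1-10/h)}{\gamma(1+2/T)}-1=3-O(h^{-1}\ln h). \tag{10}
$$
Choosing $h$ such that the right-hand side exceeds $3-\eta$ proves case (a).

*Step 5: case (b).* Fix any key, and replace $N$ by $N^\sigma(u)=\sigma N(u/\sigma)$. Here $\sigma$ is drawn independently and uniformly from $\{2^{-i}:0\le i\le hkn\}$. The memory, the Lipschitz bound, and the gain bound of Step 1 are unchanged.

By homogeneity, $N^\sigma(u)=N_0(u)$ unless some entry of $u$ lies in $(3\sigma/4,5\sigma/4)$. These intervals are disjoint for different $\sigma$, and the run on $N_0$ uses at most $kn$ input samples. Hence the two runs coincide on an event of probability at least $1-1/h$ that is determined by the seed and $\sigma$. Since $\epsilon=0$, the input $\sigma u^\star$ is admissible and yields (9) for $N^\sigma$. The rest of Step 4 is unchanged. ∎

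**Remark 7.** For $\epsilon>0$, the exponent of $L$ in (a) is optimal up to the additive constant $T_0+1$. The function $F$ of Definition 2 is $L$-Lipschitz. Sampling it on a uniform grid of $\lceil L\sqrt{mn}/(\eta\epsilon)\rceil^m$ cell centres determines every $N(u)$ up to $\eta\epsilon$ in norm. The best model in $\mathcal G_n$ for this approximation has error at most $\Phi_\epsilon(N,\mathcal G_n)+2\eta$.

**Remark 8.** The hard systems satisfy the Lipschitz assumption of [4], but they are not differentiable at the origin. This matters for $\epsilon=0$. If the Jacobian $N'(0)$ exists, then $\|N'(0)-G\|\le\Phi_0(N,G)$ for every $G$, so the Jacobian is within the factor two.

### B. A non-iterative scheme attaining the factor three

We keep the minimax fit of [3], [4] and only prescribe its data. For $|\lambda|\le1$, let $\phi(\lambda)=(1,\lambda,\dots,\lambda^{n-1})$ and $\psi(\lambda)=\phi(\lambda)/\|\phi(\lambda)\|$.

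**Algorithm 9.** Let $T\le n$ and a finite subset $\Lambda$ of the closed unit disc be given.

1. For each $\lambda\in\Lambda$, apply the real part and the imaginary part of $e^{\mathrm i\pi/4}\phi(\lambda)$ to the plant.
2. Return a model $\hat G\in\mathcal G_T$ that minimizes the maximum of $\|N(u)-\hat Gu\|/\|u\|$ over these inputs.

All these inputs lie in $\mathcal U$. Their first entry is $1/\sqrt2$, so their norm exceeds $\epsilon$. Step 2 is a second-order cone program.

**Theorem 10 (Upper bounds).** Let $\eta\in(0,1]$. With suitable parameters, Algorithm 9 attains

- (a) the factor $3+\eta$ with respect to $\mathcal G_T$, using $O(T/\eta)$ experiments, for all systems and all $\epsilon\in[0,1/2]$, provided that $n\ge6T/\eta$;
- (b) the factor $3+\eta$ with respect to $\mathcal L$, using $O(m/\eta^2)$ experiments, for all systems with memory $m$ and $\epsilon=0$, provided that $n\ge108m/\eta^2$;
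- (c) the factor $8$ with respect to $\mathcal G_n$, using $O(n)$ experiments, for all systems, all $n$, and all $\epsilon\in[0,1/2]$.

*Proof.* Suppose that
$$
\|G\|\le\kappa\max_{\lambda\in\Lambda}\|G\psi(\lambda)\|\qquad\text{for all }G\in\mathcal G_T. \tag{11}
$$
For $G\in\mathcal G_T$ and every applied input $u$, optimality of the fit gives $\|(\hat G-G)u\|\le2\Phi_\epsilon(N,G)\|u\|$. Adding the squared inequalities for the real and imaginary parts gives $\|(\hat G-G)\psi(\lambda)\|\le2\Phi_\epsilon(N,G)$. By (11) and the triangle inequality,
$$
\Phi_\epsilon(N,\hat G)\le(1+2\kappa)\,\Phi_\epsilon(N,\mathcal G_T). \tag{12}
$$

(a) Let $K=\lceil10T/\eta\rceil$ and $\Lambda=\{e^{\mathrm i\pi a/K}:a=0,\dots,K\}$. For $G\in\mathcal G_T$, let $\hat g(\omega)=\sum_lg_le^{-\mathrm il\omega}$. Then $\|G\|\le\|\hat g\|_\infty$, and $|\hat g|$ is even. Bernstein's inequality $\|\hat g'\|_\infty\le T\|\hat g\|_\infty$ provides a grid frequency $\omega$ with
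$$
|\hat g(\omega)|\ge\Big(1-\frac{\pi T}{2K}\Big)\|\hat g\|_\infty\ge(1-\eta/6)\|G\| .
$$
From time $T$ on, $G\phi(e^{\mathrm i\omega})$ agrees with $\hat g(\omega)\phi(e^{\mathrm i\omega})$. Hence
$$
\|G\psi(e^{\mathrm i\omega})\|\ge\sqrt{1-T/n}\,|\hat g(\omega)|\ge(1-\eta/6)^2\|G\| .
$$
Thus (11) holds with $\kappa=(1-\eta/3)^{-1}\le1+\eta/2$, and (12) proves the claim.

(b) Let $T=\lceil8m/\eta\rceil\le9m/\eta$ and $p=T-m+1$. Let $P$ be the restriction of $N$ to the horizon $T$. For $i\ge m$ we have $P(W_{t-i}u)_i=N(u)_t$, so $\mathcal A_pP=N$.

For $G\in\mathcal L$, the leading $T\times T$ block $P'$ satisfies $\|P(x)-P'x\|\le\Phi_0(N,G)\|x\|$ on $[-1,1]^T$. Lemma 4 therefore gives
$$
\Phi_0(N,\mathcal G_T)\le\sqrt{T/p}\;\Phi_0(N,\mathcal L)\le(1+\eta/8)\,\Phi_0(N,\mathcal L).
$$
Since $n\ge12T/\eta$, part (a) applies with $\eta/2$. Finally, $(3+\eta/2)(1+\eta/8)\le3+\eta$.

(c) We use Bonsall's theorem with the constant of Treil [15, Thm. 1.1]: every Hankel operator $\Gamma$ on $\ell_2(\mathbb N_0)$ satisfies
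$$
\|\Gamma\|\le2\sqrt e\,\sup_{|\lambda|<1}\sqrt{1-|\lambda|^2}\,\big\|\Gamma(\lambda^t)_{t\ge0}\big\| .
$$
Reversing the rows of $G\in\mathcal G_n$ and padding with zeros produces a Hankel operator. Since $\|\phi(\lambda)\|\le(1-|\lambda|^2)^{-1/2}$, we obtain $\|G\|\le2\sqrt e\,\sup_\lambda\|G\psi(\lambda)\|$.

The derivative $\phi'(\lambda)$ is a shifted truncation of the convolution $\phi(\lambda)*\phi(\lambda)$. Young's inequality gives $\|\phi'\|\le\|\phi\|_1\|\phi\|$. Hence the differential of $\psi$ has norm at most $\min\{n,(1-|\lambda|)^{-1}\}$.

Let $I=\lceil\log_2n\rceil$. Divide the disc into the rings $2^{-i}\le1-|\lambda|\le2^{1-i}$ for $i=1,\dots,I$, and a last ring $1-|\lambda|\le2^{-I}$ with index $i=I+1$. On ring $i$ the differential is bounded by $2^i$. The ring splits into $O(2^i)$ polar cells of path diameter at most $2^{-i}/100$.

Taking one point per cell gives $|\Lambda|=O(n)$, and every $\psi(\lambda)$ is within $1/100$ of $\psi(\Lambda)$. Thus (11) holds for $T=n$ with $\kappa=2\sqrt e/(1-2\sqrt e/100)<3.5$, and (12) proves the claim. ∎

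Theorems 6 and 10 match in two settings. For the AE-NLM itself and systems with memory $m$ on long horizons, $O(m/\eta^2)$ experiments attain $3+\eta$, whereas no finite number attains $3-\eta$. For $\epsilon>0$ and FIR models with $T_0\le T\le\eta n/6$, the factor $3+\eta$ costs $O(T/\eta)$ experiments, whereas $3-\eta$ costs more than $(L/L_0)^{m-T_0-1}/n$. Both lower bounds assume $n\ge m\ge3T_0$ and $L\ge L_0$.

## V. Example

The choice of data in Algorithm 9 is essential. Consider the rectifier $N(u)_t=|u_t|$ with $n=2$, for which the zero model has error one. The single sample $u=(\delta,-1)$, $0<\delta\le1$, is fitted exactly by the unique LTI model with $g_0=1$ and $g_1=2/\delta$. At $u=(1,0)$, this model has error $2/\delta$. If the scheme of [4] is initialized in this way, then its bound never falls below $2/\delta$. With the inputs of Theorem 10(c), the same fit has error at most $8$.

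The constants of the lower bound are large. For $h=1000$ we have $\gamma<1.029$, and (10) exceeds $2.84$ with $T_0=10^{12}$. We have not optimized $T_0$, and $L_0$ comes from a compactness argument. Theorem 6 thus limits guarantees that are uniform in the memory, and it makes no statement about plants with small memory.

## VI. Conclusions

We showed that three is the optimal factor for inferring causal linear surrogate models of finite-memory Lipschitz systems on long horizons. One convex fit to sinusoidal data attains this factor up to $\eta$. Once the memory and the Lipschitz constant are large, iterative re-optimization cannot improve on it with subexponential experiment time. The obstruction is that a causal nonlinear nominal model can nearly halve the uncertainty radius of a finite family of LTI systems.

Two questions remain open. If the memory is comparable to the horizon and all LTI models compete, our bounds place the optimal factor between three and eight. Moreover, the lower bound uses the full input cube, and the optimal factor on the low-dimensional input subspaces of [4] may be smaller.
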